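\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dda}{\frac{da}{a}}
\newcommand{\stmt}[1]{\par\smallskip\noindent\textbf{#1.}}
\newcommand{\pf}{\par\smallskip\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\square$\par\smallskip}

\begin{document}
\title{Extreme Eigenvalues of Random Matrices with Marginally Long-Range Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Symmetric $L\times L$ matrices built from the signs of a planar Gaussian field with covariance $(1+r^2)^{-H}$ have a bounded limiting spectrum only for $H>1/2$. We determine the top of the spectrum at the boundary $H=1/2$, for a square cut from the infinite field. For fixed $j$, the $j$th largest eigenvalue obeys
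$\frac{\pi}{4}\lambda_j^2=\log L+\frac{\log2}{2}\log\log L+\mathrm{const}+\xi_j+o(1)$ in probability. The random points $\xi_j$ are the renormalized eigenvalues of a Gaussian integral operator. They form neither the Airy process nor the Poisson process behind the Gumbel law, and they are unchanged if the sign is replaced by any odd function of bounded variation with nonzero first Hermite coefficient. The limiting fraction of eigenvalues of the sign matrix above $x$ is asymptotic to $Cx^{\log2}e^{-\pi x^2/4}$. For $0<\theta<1$, the leading eigenvector carries a fraction $\sqrt\theta$ of its weight on lengths above $L^{1-\theta}$. The proofs rest on a renormalization flow for individual eigenvalues, controlled to two loops.
\end{abstract}
\maketitle

\textit{Introduction.}---How large is the largest eigenvalue of a random matrix whose correlations only just fail to be summable along a row? For independent random signs it stays at the edge of the semicircle and has Tracy--Widom fluctuations \cite{tw,soshnikov}. For heavy-tailed entries it is created by one large entry and follows Poisson extreme-value statistics \cite{abp}. When bounded entries have correlations decaying as $1/r$, every logarithmic interval of wavelengths contributes equally, and neither mechanism applies.

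Saberi and Moessner \cite{sm} identified this borderline for matrices obtained by thresholding a Gaussian field with correlations $\sim r^{-2H}$. They found a bounded limiting spectrum for $H>1/2$ and, by a scaling argument, an algebraic tail cut off at $L^{1/2-H}$ for $H<1/2$. At $H=1/2$ they showed that the moments are finite but grow at least factorially, so that the support is unbounded. This leaves the form of the tail open. The cutoff exponent also vanishes there, so it no longer locates the extreme eigenvalues.

General theory does not resolve this case. The limiting spectral measure of a stationary field exists under long-range dependence \cite{chs,bmp,pp}, but it does not determine individual eigenvalues. Results on the spectral edge and the norm assume faster decay \cite{eks,reker} or uniformly small correlations \cite{banerjee}. The norm formula of Ref.~\cite{lvy} concerns independent Gaussian entries and holds up to a constant factor. The comparison with free probability in Ref.~\cite{bbv} allows correlations, but for the Gaussian version of our matrix its error term is of order $\log L$, which exceeds the eigenvalue itself. Power-law correlations confined to rows are studied in Ref.~\cite{hk}. The closest observation we know is due to Marquis \cite{marquis}, who found numerically that a non-Hermitian Gaussian matrix with $1/r$ correlations has spectral radius of order $\sqrt{\log L}$, with a skewness above the Gumbel value.

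Our method has several precedents. Renormalization in the matrix size goes back to Br\'ezin and Zinn-Justin \cite{bz}, and Fleig \cite{fleig} has applied it to the bulk density for power-law variance profiles. Iterated Schur complements are the basis of the spectral renormalization of Ref.~\cite{bfs}, and asymptotically free flows occur in deterministic matrix Hamiltonians \cite{gw}. The dominance of the first Hermite component at long wavelengths is Taqqu's reduction principle \cite{taqqu}, which we need in operator norm.

Here we follow each large eigenvalue as shorter wavelengths are added to the field. An explicit function of the eigenvalue advances by the logarithm of the scale ratio, up to summable errors. The estimate is uniform in the rank of the eigenvalue, so it gives both the joint law of the extreme eigenvalues and the tail of the limiting spectrum. Its response to a perturbation gives the distribution of the leading eigenvector over scales. The main text states the results and describes the mechanism. Complete proofs are in the Supplemental Material.

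\textit{Model.}---Let $h$ be the centered Gaussian field on $\mathbb Z^2$ with covariance $\rho(x)=(1+|x|^2)^{-1/2}$. For an array $X$, restricted to $\{1,\dots,L\}^2$, write
\begin{equation}
 [X]=\frac{X+X^T}{2\sqrt L}.
\end{equation}
The ensemble of Ref.~\cite{sm} at $H=1/2$ is $A_L=[\sgn h]$, without periodic identification. More generally, we consider
\begin{equation}
 A_L^f=[f(h)],\qquad f\text{ odd and of bounded variation on }\mathbb R,\qquad \E[Gf(G)]=1,
 \label{eq:model}
\end{equation}
where $G$ is standard normal and $f$ acts on each entry. The last condition is a normalization. The choice $f=\sqrt{\pi/2}\,\sgn$ gives $A_L^f=\sqrt{\pi/2}\,A_L$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and logarithms are natural.

The covariance of $f(h)$ is $R_f=\rho+O(\rho^3)$. It will enter only through the finite constant
\begin{equation}
 \gamma_f=\lim_{n\to\infty}\Big(\frac12\sum_{|r|\le n}R_f(r,0)-\log(2n)\Big)-\frac{\gamma_E}{2},
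 \label{eq:gamma}
\end{equation}
where $\gamma_E$ is Euler's constant.

As noted in Ref.~\cite{sm}, $\rho$ is a mixture of Gaussian profiles. We use the mixing parameter as a scale variable. Let $(\eta_N)_{N\ge0}$ be smooth centered Gaussian fields on $\mathbb R^2$, with independent increments in $N$ and
\begin{equation}
 \E[\eta_N(x)\eta_N(y)]=\frac2{\sqrt\pi}\int_0^N e^{-a^2|x-y|^2}\,da .
\end{equation}
This covariance increases to $1/|x-y|$ as $N\to\infty$. For each $L$ we realize the lattice field as
\begin{equation}
 h_x=L^{-1/2}\int_0^\infty e^{-a^2/2L^2}\,d\eta_a(x/L),
 \label{eq:coupling}
\end{equation}
which has covariance exactly $\rho$. Finally, let $W_N$ be the integral operator on $L^2[0,1]$ with kernel $\frac12(\eta_N(s,s')+\eta_N(s',s))$. It describes the wavelengths longer than a fraction $1/N$ of the sample.

\textit{Renormalization of large eigenvalues.}---Raise the cutoff from $N$ to $e^\ell N$. The new modes shift a large eigenvalue $\lambda$ by $\ell/\lambda$ in second-order perturbation theory, so $\lambda^2$ grows like $2\log N$. The expansion parameter $\lambda^{-2}$ therefore decreases along the flow, but too slowly to be summable, and the fourth order must be kept. It contains the overlap of a scale $a$ with all coarser scales $a'>n$,
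\begin{equation}
 \int_n^a\frac{a+a'}{\sqrt{a^2+a'^2}}\,\frac{da'}{a'}
 =\operatorname{arsinh}\frac an-\operatorname{arsinh}\frac na
 =\log\frac an+\log2+O\Big(\frac na\Big).
 \label{eq:overlap}
\end{equation}
The term $\log(a/n)$ is accounted for by iterating the second order. The constant is new, and leads to $d\lambda^2/d\log N\simeq2+2(\log2)/\lambda^2$. This flow is straightened by
\begin{equation}
 \phi(\lambda)=\tfrac12\lambda^2-(\log2)\log\lambda .
\end{equation}
The first theorem states that all remaining corrections, including the randomness of the new modes, are summable.

\stmt{Theorem 1} \emph{Almost surely, for every $j\ge1$, $\lambda_j(W_N)\to\infty$ and the finite limit}
\begin{equation}
 \xi_j=\lim_{N\to\infty}\big(\phi(\lambda_j(W_N))-\log N\big)
\end{equation}
\emph{exists, where $N$ runs through the powers of three.}
\smallskip

Steps of size $\ell=\log3$ are used to keep the step distinct from the constant $\log2$ in Eq.~\eqref{eq:overlap}.

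\textit{Extreme eigenvalues.}---The nonlinear part of $f$ contributes a matrix of bounded norm. It changes $\lambda$ at order $1/\lambda$, which is also the scale of the fluctuations. The change turns out to be deterministic.

\stmt{Theorem 2} \emph{Let $f$ satisfy Eq.~\eqref{eq:model}, and use the coupling \eqref{eq:coupling}. Along every sequence of pairs $(L,j)$ with $L/j\to\infty$, we have $\lambda_j(A_L^f)\to\infty$ and}
\begin{equation}
 \phi\big(\lambda_j(A_L^f)\big)-\log L-\gamma_f-\xi_j\longrightarrow0,
 \label{eq:main}
\end{equation}
\emph{both in probability.}
\smallskip

For the sign matrix and fixed $j$, inverting $\phi$ gives
\begin{equation}
 \lambda_j(A_L)^2=\frac4\pi\Big(\log L+\frac{\log2}{2}\log(2\log L)+\gamma+\xi_j\Big)+o(1),
 \label{eq:binary}
\end{equation}
where $\gamma$ is given by Eq.~\eqref{eq:gamma} with $R_f=\arcsin\rho$. This determines the joint limit law of any finite number of top eigenvalues. They diverge as $\sqrt{\log L}$, while their fluctuations shrink as $1/\sqrt{\log L}$.

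The leading coefficient already reflects the flow. For $H>1/2$ the support is bounded by $2\sqrt V$, where $V$ is half the row sum of the binary covariance \cite{sm}. Cutting that sum off at distance $L$ gives $V\simeq(2/\pi)\log L$ at $H=1/2$. Equation~\eqref{eq:binary} shows that the correct value is $\sqrt{2V}$.

\textit{Spectral tail and edge statistics.}---The empirical spectral measure of $A_L^f$ converges to a nonrandom even measure $\mathcal P^f$ \cite{pp}. Because Theorem~2 allows every rank $j=o(L)$, it connects the extreme eigenvalues to the tail of this measure.

\stmt{Theorem 3} \emph{(a) There is a constant $\xi_*$ such that $\xi_j+\log j\to\xi_*$ in probability as $j\to\infty$. For every $f$ satisfying Eq.~\eqref{eq:model},}
\begin{equation}
 \mathcal P^f\big((x,\infty)\big)=(1+o(1))\,e^{\xi_*+\gamma_f}\,x^{\log2}\,e^{-x^2/2},\qquad x\to\infty .
 \label{eq:tail}
\end{equation}
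\emph{(b) As $y\to\infty$, $\log\Pr(\xi_1>y)=-(1+o(1))\,y/\sigma^2$, where}
\begin{equation}
 \sigma^2=\sup_{\|u\|_2=1}\int_{[0,1]^2}\int_{[0,1]^2}
 \frac{u(x_1)u(x_2)u(x_1')u(x_2')}{|x-x'|}\,dx\,dx'<\infty .
 \label{eq:sigma}
\end{equation}

For the sign matrix, part (a) and integration by parts give the tail and the high moments of the limiting spectrum,
\begin{equation}
 \Pr(|\lambda|>x)\sim C\,x^{\log2}e^{-\pi x^2/4},\qquad
 \mu_{2n}\sim C'\,(4/\pi)^n\,n!\;n^{(\log2)/2},
\end{equation}
with positive constants $C$ and $C'$. The second formula turns the factorial lower bound of Ref.~\cite{sm} into an asymptotic equivalence.

Theorem~3 also separates $(\xi_j)$ from the classical edge processes. The Airy points recede as $-j^{2/3}$, whereas $\xi_j\simeq-\log j$. A Poisson process with exponential intensity and this logarithmic spacing has $\Pr(\max>y)\sim Ce^{-y}$. Here the decay is strictly slower, since $u=1$ and Jensen's inequality give $\sigma^2\ge\sqrt3$.

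\textit{Leading eigenvector.}---Identify a vector in $\mathbb R^L$ with a step function on $[0,1]$ of the same norm. Let $P_k$ be the orthogonal projection that averages over $k$ equal subintervals. Then $\|P_ku\|^2$ is the weight of $u$ that survives averaging over $L/k$ sites.

\stmt{Theorem 4} \emph{Let $f$ satisfy Eq.~\eqref{eq:model}, and let $u_L$ be a unit eigenvector of $A_L^f$ for $\lambda_1$. If $J=J_L$ are powers of three with $\log J/\log L\to\theta\in(0,1)$, then in probability}
\begin{equation}
 \|P_Ju_L\|^2\longrightarrow\sqrt\theta .
\end{equation}

The flow explains the square root. Adding $P_J$ to the operator raises the eigenvalue at scale $J$ by one. Later steps preserve differences of $\phi(\lambda)$, so the final eigenvalue rises by the ratio of the two eigenvalues, $\sqrt{\log J/\log L}$. This response equals the weight in the range of $P_J$. For example, half of the weight lies on lengths above $L^{3/4}$, although no fixed number of long-wavelength modes retains any weight in the limit.

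\textit{Conclusions.}---At $H=1/2$ the large eigenvalues are assembled from all scales. The longest wavelengths supply the random variables $\xi_j$, the intermediate ones supply the terms $\log L$ and $\log\log L$, and the lattice scale supplies the constant $\gamma_f$. The same two-loop coefficient $\log2$ governs the finite-size correction and the power in the spectral tail. We have not obtained closed forms for $\xi_*$ or for the law of $\xi_1$. Our tail result concerns the integrated density, and we have not treated the periodic construction used in the simulations of Ref.~\cite{sm}.

\clearpage
\begin{center}
{\large\bf Supplemental Material for\\
``Extreme Eigenvalues of Random Matrices with Marginally Long-Range Correlations''}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
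\renewcommand{\theHequation}{supp.\arabic{equation}}

Section~S1 bounds the contribution of each scale of the field, before and after thresholding. Section~S2 derives the flow and proves the four theorems in the order of the main text.

\section{Field construction and norm estimates}

\textit{Conventions.}---We write $\|\cdot\|$ for the norm of a vector or the operator norm, $\|\cdot\|_F$ for the Hilbert--Schmidt norm, and $|X|_p=(\E\|X\|^p)^{1/p}$. Constants $c,C>0$ depend at most on $f$. The scales $b,k,m,n,q,J,N$ belong to $\{1,3,9,\dots\}$, while $L$ is any positive integer. We put $Q_k=1-P_k$.

Kernels are identified with their integral operators on $L^2[0,1]$. An $L\times L$ matrix $X$ is identified with the kernel $LX_{\lceil Ls\rceil,\lceil Ls'\rceil}$. This preserves products, both norms, and nonzero eigenvalues. For a compact operator, $\lambda_j$ is defined by the min--max principle.

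\textit{Gaussian inequalities.}---Below, $\chi$ and $\chi'$ are centered Gaussian vectors and $\Gamma$ is an array of independent standard normals. We use five standard facts.

(G1) If $\Cov\chi\le\Cov\chi'$, then $\E\Psi(\chi)\le\E\Psi(\chi')$ for convex $\Psi$, by Jensen's inequality.

(G2) The Chevet--Gordon inequality \cite{gordon}: $\E\|B\Gamma B'\|\le\|B\|\|B'\|_F+\|B\|_F\|B'\|$.

(G3) Lata{\l}a's inequality \cite{latala}: a matrix with independent centered entries satisfies
\[
 \E\|X\|\le C\Big(\max_i\big(\textstyle\sum_l\E X_{il}^2\big)^{1/2}
 +\max_l\big(\sum_i\E X_{il}^2\big)^{1/2}+\big(\sum_{i,l}\E X_{il}^4\big)^{1/4}\Big).
\]

(G4) The Maurey--Pisier inequality \cite{pisier}: for smooth vector-valued $F$, convex $\Psi$, and an independent copy $\chi'$ of $\chi$,
$\E\Psi(F(\chi)-\E F)\le\E\Psi(\frac\pi2DF(\chi)\chi')$.
In particular, if $F$ is scalar and $\Cov\chi\le\nu$, then $|F-\E F|_p\le C\sqrt{p\nu}\,|\nabla F|_p$ for $p\ge1$. For Lipschitz $F$, the Lipschitz constant may replace $|\nabla F|_p$.

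(G5) If standard normals $G,G'$ are jointly Gaussian with correlation $\varrho\ge0$, the Hermite expansion gives
$|\Cov(\psi_1(G),\psi_2(G'))|\le\varrho\,|\psi_1(G)|_2|\psi_2(G)|_2$. If $\psi_1$ is even, $\varrho$ may be replaced by $\varrho^2$.

We need an operator version of (G4). Let $T(\chi)$ be a symmetric operator on a $k$-dimensional space. Suppose that $\Cov\chi\le\nu$ and $|\nabla\langle u,Tu\rangle|_k\le g$ for every unit vector $u$. Then
\begin{equation}
 \|T-\E T\|\le Cg\sqrt{k\nu}\quad\text{with probability at least }1-e^{-k}.
 \label{s:net}
\end{equation}
Indeed, the norm is at most twice the maximum of $|\langle u,(T-\E T)u\rangle|$ over a $1/4$-net of at most $9^k$ unit vectors. In $|\cdot|_k$ this maximum costs a factor $9$. Markov's inequality gives Eq.~\eqref{s:net}.

\textit{Scale decomposition.}---Let $K_a$ have kernel $(a/\sqrt\pi)e^{-a^2(s-s')^2}$. It is the compression to $[0,1]$ of the Fourier multiplier $e^{-\omega^2/4a^2}$, so $0\le K_a\le1$. Put
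\[
 \kappa_a=\Tr K_a=a/\sqrt\pi,\qquad \tau_a(D)=\Tr(K_aD)/\kappa_a .
\]
For deterministic $w$, the kernel $\int w(a)\,d\eta_a$ is a Gaussian element of $L^2([0,1]^2)$ with covariance
\begin{equation}
 \int w(a)^2\,\frac{2K_a\otimes K_a}{\kappa_a}\,\dda .
 \label{s:cov}
\end{equation}
Hence $Y=W_N-W_n$ has covariance at most $C/n$, and for deterministic $D$,
\begin{equation}
 \E[YDY]=\int_n^N\Big(\tau_a(D)K_a+\frac{K_aD^TK_a}{\kappa_a}\Big)\dda
 =\int_n^N\tau_a(D)K_a\,\dda+O\Big(\frac{\|D\|}{n}\Big).
 \label{s:wick}
\end{equation}
The covariance of $W_N$ itself is at most $\sup_x\int_{[0,1]^2}|x-y|^{-1}dy\le C$. The overlap of two scales is
\begin{equation}
 \tau_a(K_{a'})=\frac{a'}{\sqrt\pi}\int_{-1}^1(1-|y|)e^{-(a^2+a'^2)y^2}dy
 =\frac{a'}{\sqrt{a^2+a'^2}}+O(1/a).
 \label{s:tau}
\end{equation}

The Poincar\'e inequality gives $\|Q_ku\|\le\|u'\|/k$. If $u$ is in the range of $P_k$ and is extended by zero, summing its squared jumps gives
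\begin{equation}
 \|u(\cdot+y)-u\|^2\le4k|y|\,\|u\|^2 .
 \label{s:shift}
\end{equation}
Averaging over $y$, with a Gaussian weight or over $|y|\le1/L$, yields
\begin{equation}
 \|(1-K_a)P_k\|\le C\sqrt{k/a},\qquad \|Q_LP_k\|\le C\sqrt{k/L}.
 \label{s:low}
\end{equation}

\textit{Norm of one shell.}---By the shell $b$ we mean the interval $[b/3,b]$ if $b>1$, and $[0,1]$ if $b=1$. Let $\partial_1,\partial_2$ denote the derivatives in the two variables of a kernel.

\stmt{Lemma 1} \emph{Let $\zeta=\int w\,d\eta$, where $w$ is deterministic, $|w|\le1$, and $w$ is supported in the shell $b$. For $\alpha,\beta\in\{0,1\}$ and $p\ge1$,}
\[
 |\partial_1^\alpha\partial_2^\beta\zeta|_p\le Cb^{\alpha+\beta}\big(1+\sqrt{p/b}\big).
\]

\pf For $b=1$ the expected squared Hilbert--Schmidt norm is bounded, which suffices. Let $b>1$, and let $K_a^{(\alpha)}$ be the compression of the multiplier $\omega^{2\alpha}e^{-\omega^2/4a^2}$. It increases with $a$, has norm at most $Ca^{2\alpha}$, and has trace at most $Ca^{2\alpha+1}$. By Eq.~\eqref{s:cov}, the covariance of $\partial_1^\alpha\partial_2^\beta\zeta$ is at most $Cb^{-1}K_b^{(\alpha)}\otimes K_b^{(\beta)}$. Now (G1) and (G2) bound the mean of the norm, and (G4) bounds its fluctuations. \eop

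Summing over shells gives, for $k\le N$,
\begin{equation}
 \E\|W_N\|\le C\log(3N),\qquad |W_N-W_k|_{3k}\le C\log(3N/k),\qquad |\partial_1W_k|_{3k}\le Ck .
 \label{s:moments}
\end{equation}
Moreover $\E\|W_k\|_F^2\le Ck$ and $\|Q_kW_N\|\le\|W_N-W_k\|+\|\partial_1W_k\|/k$. By (G4) and Markov's inequality, with probability at least $1-Ce^{-3k}$,
\begin{equation}
 \|Q_kW_N\|\le C\log(3N/k),\qquad \|\partial_1W_k\|\le Ck,\qquad \|W_k\|_F^2\le Ck .
 \label{s:apriori}
\end{equation}
Since $\lambda_j(W_N)\le\|Q_kW_N\|$ for $k<j$, Eq.~\eqref{s:moments} also gives
\begin{equation}
 \E\lambda_j(W_N)\le C\log(3N/j),\qquad 1\le j\le N.
 \label{s:upper}
\end{equation}

\textit{Lattice field.}---For $b\le L$, let $h^{(b)}$ be the part $a\le b$ of Eq.~\eqref{eq:coupling}, and let $\mathcal F_b$ be generated by $(\eta_a)_{a\le b}$. Its variance $v_b=\operatorname{erf}(b/L)$ is of order $b/L$ and is at most $\operatorname{erf}(1)<1$. With $\epsilon=b/L$, the remainder $h-h^{(b)}$ is independent of $\mathcal F_b$ and has covariance
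\begin{equation}
 \rho_\epsilon(x)=\frac2{\sqrt\pi}\int_\epsilon^\infty e^{-y^2(1+|x|^2)}dy
 =\rho(x)\operatorname{erfc}\big(\epsilon/\rho(x)\big)\le\rho(x)e^{-\epsilon^2|x|^2}.
 \label{s:rhoeps}
\end{equation}
As an operator on $\ell^2(\mathbb Z^2)$ it satisfies
\begin{equation}
 c\le\Cov(h-h^{(b)})\le\sum_x\rho_\epsilon(x)\le C/\epsilon .
 \label{s:covbound}
\end{equation}
For the lower bound, keep only $y\ge2$ in Eq.~\eqref{s:rhoeps}. There $\sum_{x\ne0}e^{-y^2|x|^2}<1/2$, so the kernel is diagonally dominant.

We also need a bound on the largest row. For even $\psi$,
\begin{equation}
 \E\max_{i\le L}\sum_{l\le L}\psi(h^{(b)}_{il})^2\le CL\sqrt{L/b}\;|\psi(h_0^{(b)})|_4^2 ,
 \label{s:row}
\end{equation}
and likewise for columns. The correlation coefficient of $h^{(b)}$ at distance $r$ is at most $\min(1,CL/(br))$, and its squares sum along a row to at most $CL/b$. By (G5), each row sum has variance at most $CL(L/b)|\psi(h_0^{(b)})|_4^4$. The expected maximum of $L$ such sums exceeds their common mean by at most $\sqrt L$ standard deviations, which proves Eq.~\eqref{s:row}.

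\stmt{Lemma 2} \emph{For $N\le L$, we have $\E\|[h^{(N)}]-W_N\|\le CN/L$ and $\E\|[h-h^{(N)}]\|\le C\log(3L/N)$.}

\pf The kernel of $[h^{(N)}]$ is the symmetrization of $\int_0^Ne^{-a^2/2L^2}d\eta_a$, with both arguments rounded up to multiples of $1/L$. The operator $Uv(s)=\int_s^{\lceil Ls\rceil/L}v$ has norm at most $1/L$. Rounding changes a kernel $\zeta$ by
\[
 U(\partial_1\zeta)+(\partial_2\zeta)U^T+U(\partial_1\partial_2\zeta)U^T .
\]
By Lemma~1, rounding costs $Cb/L$ on the shell $b$, and removing the weight $e^{-a^2/2L^2}$ costs $C(b/L)^2$. Summing over $b\le N$ proves the first bound.

Let $b_*$ be the largest power of three not exceeding $L$. By Eq.~\eqref{s:covbound}, (G1), and (G2), $\E\|[h-h^{(b_*)}]\|\le C$. The first bound and Eq.~\eqref{s:moments} control $[h^{(b_*)}-h^{(N)}]$. \eop

\textit{Thresholding.}---Once its linear part is removed, an odd function of the field gives a matrix of bounded norm, and that norm comes from short wavelengths.

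\stmt{Lemma 3} \emph{Let $g_0$ be odd, bounded, and measurable. Put $g(y)=g_0(y)-y\,\E[Gg_0(G)]$ and $\|g_0\|_*=\sup_y\|g_0\|_{L^4[y,y+1]}$. For $N\le L$,}
\[
 \E\|[g(h)]\|\le C\|g_0\|_*,\qquad
 \E\big\|[\E(g(h)\mid\mathcal F_N)]\big\|\le C\|g_0\|_*(N/L)^{1/4}.
\]

\pf Assume $\|g_0\|_*=1$. The convolution of $g$ with a Gaussian of variance in $[c,1]$ then has its first three derivatives bounded by $C$. For $b\le L$ we have $\E(g(h)\mid\mathcal F_b)=g_b(h^{(b)})$, where $g_b(y)=\E g(y+\sqrt{1-v_b}\,G)$. Since $g_b'$ is even, $|g_b'(y)-g_b'(0)|\le Cy^2$. Also $\E g_b'(h^{(b)}_0)=\E[Gg(G)]=0$, so $|g_b'(0)|\le Cv_b$. Therefore
\begin{equation}
 |g_b'(h_0^{(b)})|_4\le Cb/L .
 \label{s:small}
\end{equation}

Consider the $L\times L$ martingale differences $D_b=g_b(h^{(b)})-g_{b/3}(h^{(b/3)})$, with $D_1=g_1(h^{(1)})$. The part of $h$ from the shell $b$ has covariance at most $CL/b$ on the $L\times L$ box, as one sees by summing its covariance function. Apply (G4) to this part, conditionally on the coarser shells, and then apply (G1) to the independent copy. With $\circ$ denoting the entrywise product,
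\[
 \E\|D_b\|\le C\sqrt{L/b}\;\E\|g_b'(h^{(b)})\circ\Gamma\|
 \le C\sqrt{L/b}\,\sqrt L\,(b/L)^{3/4}=C\sqrt L\,(b/L)^{1/4}.
\]
The second inequality uses (G3) conditionally on $h^{(b)}$, followed by Eqs.~\eqref{s:row} and \eqref{s:small}. Summing over $b\le N$ proves the second claim.

It remains to bound $g(h)-g_{b_*}(h^{(b_*)})$. By Eq.~\eqref{s:covbound}, $h-h^{(b_*)}$ has the law of an independent sum $\chi+c_0\Gamma$, with $c_0>0$ fixed and $\Cov\chi\le C$. Reveal $\chi$ first and $\Gamma$ second. The first martingale difference has expected norm at most $C\sqrt L$ by the argument above, because the smoothed function has a bounded derivative. The second has conditionally independent centered entries with bounded fourth moments, so (G3) gives the same bound. \eop

\section{Renormalization flow, extreme eigenvalues, and spectral tail}

\textit{Effective operator.}---Let $P=P_k$ and $Q=Q_k$. For a compact symmetric operator $B$, define operators on the range of $P$ by
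\[
 T_p(B)=PB(QB)^{p-1}P,\qquad
 S_B(z)=PBP-z+PBQ(z-QBQ)^{-1}QBP .
\]
If $\|QB\|\le R$ and $z\ge2R>0$, then $\|T_p(B)\|\le R^p$ for $p\ge2$, and
\begin{equation}
 S_B(z)=-z+\sum_{p\ge1}z^{1-p}\,T_p(B).
 \label{s:series}
\end{equation}

\stmt{Lemma 4} \emph{Suppose that $\|QB\|,\|QB'\|\le R$, that $\lambda=\lambda_j(B)\ge2R$, and that $z-\delta\ge2R$. If $\|S_{B'}(z)-S_B(\lambda)\|\le\delta$, then $|\lambda_j(B')-z|\le\delta$.}

\pf For $y\ge2R$, the operator $B-y$ is congruent to $S_B(y)\oplus(QBQ-y)$, and the second block is negative definite. So $B-y$ and $S_B(y)$ have the same numbers of positive and of zero eigenvalues, and the same holds for $B'$. It follows that $\lambda_j(S_B(\lambda))=0$, and hence $|\lambda_j(S_{B'}(z))|\le\delta$. Since $dS_{B'}/dz\le-1$, we obtain $\lambda_j(S_{B'}(z+\delta))\le0\le\lambda_j(S_{B'}(z-\delta))$. This is the claim. \eop

\textit{Integrating out a window of scales.}---Modes much finer than $1/k$ change the first four coefficients of Eq.~\eqref{s:series} by amounts that are nearly independent of their realization.

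\stmt{Lemma 5} \emph{Let $k\le n\le N$, $M=W_n$, and $r=\log(3N/k)$. With probability at least $1-Ce^{-k}$, the following hold up to errors of norm at most $Cr^3\sqrt{k/n}$:}
\begin{align*}
 T_1(W_N)&\approx T_1(M),\\
 T_2(W_N)&\approx T_2(M)+\log(N/n),\\
 T_3(W_N)&\approx T_3(M)+\int_n^N\tau_a(QMQ)\,\dda,\\
 T_4(W_N)&\approx T_4(M)+\int_n^N\Big(PMQK_aQMP+\tau_a\big((QMQ)^2\big)\Big)\dda
 +\int_n^N\!\!\int_n^N\frac{da'}{\sqrt{a^2+a'^2}}\,\dda .
\end{align*}
\emph{On the same event, $\|QM\|\le Cr$, $\|\partial_1M\|\le Cn$, and}
\begin{equation}
 \tau_a(QMQ)^2\le\tau_a\big((QMQ)^2\big)\le Cn/a .
 \label{s:trace}
\end{equation}

\pf By Eq.~\eqref{s:apriori}, we may condition on an $M$ with $\|QM\|\le Cr$, $\|\partial_1M\|\le Cn$, and $\|M\|_F^2\le Cn$. The last bound and the Cauchy--Schwarz inequality give Eq.~\eqref{s:trace}.

Let $Y=W_N-M$. For a unit vector $u$ in the range of $P$, the gradient of $\langle u,T_p(M+Y)u\rangle$ in $Y$ has Hilbert--Schmidt norm at most $p\|Q(M+Y)\|^{p-1}$. For $p\le4$ this is at most $Cr^3$ in $|\cdot|_k$, by Eq.~\eqref{s:moments}. Equation~\eqref{s:net} with $\nu=C/n$ therefore lets us replace each $T_p(M+Y)$ by its mean over $Y$.

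Expand $T_p(M+Y)$ into words of $p$ letters $M$ or $Y$, separated by $Q$. By Wick's rule the mean is a sum over pairings of the letters $Y$, and each pair is evaluated by Eq.~\eqref{s:wick}. The words without $Y$ give $T_p(M)$. For $a,a'\ge n$ we use
\[
 \|K_aP-P\|\le C\sqrt{k/n},\qquad \tau_a(Q)=1+O(k/n),\qquad
 \tau_a(QK_{a'}Q)=\tau_a(K_{a'})+O(k/n).
\]
The first is Eq.~\eqref{s:low}, and the others hold because $P$ has rank $k$. There are three kinds of pairings.

(i) The only crossing pairing is $\E[PYQY'QYQY'P]$, where $Y'$ is an independent copy of $Y$. Apply Eq.~\eqref{s:wick} with $D=QY'Q$. The centered Gaussian variable $\tau_a(QY'Q)$ has variance at most $Cn^{-1}\|K_a\|_F^2/\kappa_a^2\le C/n^2$. Since $|Y'|_2\le Cr$, this pairing is $O(r^2/n)$.

(ii) Suppose that a pair in a noncrossing pairing contains exactly one of the two end letters. It produces a factor $PK_aQ$ or $QK_aP$, so the pairing is $O(r^3\sqrt{k/n})$.

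(iii) The remaining pairings, labeled by positions, are $(12)$ for $p=2$, $(13)$ for $p=3$, and $(23)$, $(14)$, $(14)(23)$ for $p=4$. They give the displayed terms in that order, with errors $O(r^3\sqrt{k/n})$. The last one uses Eq.~\eqref{s:tau}. \eop

\textit{One renormalization step.}---We now compare $W_{3N}$ with $W_N$. Put
\[
 \ell=\log3,\qquad d=\tfrac12\ell^2+\ell\log2,\qquad \Delta T_p=T_p(W_{3N})-T_p(W_N).
\]
Let $3\le q\le N^{1/10}$ and $k=N/q^5$. We claim that, with probability at least $1-Ce^{-k}$, both $\|QW_N\|$ and $\|QW_{3N}\|$ are at most $C\log q$, and
\begin{equation}
 \Delta T_1\approx0,\qquad \Delta T_2\approx\ell,\qquad \Delta T_3\approx0,\qquad
 \Delta T_4\approx\ell\,T_2(W_N)+d,
 \label{s:step}
\end{equation}
with errors of norm at most $C(\log q)^3/q$.

The norm bounds are Eq.~\eqref{s:apriori}. For the rest, apply Lemma~5 to $N$ and to $3N$ with the same $n=N/q^3$, and subtract. The single integrals now run over $N\le a\le3N$, where the terms containing $\tau_a$ are $O(q^{-3/2})$ by Eq.~\eqref{s:trace}. This gives the first three relations. With $m=N/q^2$,
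\[
 \|(1-K_a)QM\|\le\|Q_mM\|+\|(1-K_a)P_m\|\,\|QM\|
 \le C\frac nm+C\sqrt{\frac mN}\,\log q\le\frac{C\log q}{q}.
\]
The remaining single integral is therefore approximately $\ell\,T_2(M)\approx\ell\,T_2(W_N)-\ell\log(N/n)$. By Eq.~\eqref{eq:overlap}, the two double integrals differ by
\[
 \int_N^{3N}\dda\int_n^a\frac{a+a'}{\sqrt{a^2+a'^2}}\,\frac{da'}{a'}
 =\ell\log(N/n)+d+O(q^{-3}).
\]
The terms $\ell\log(N/n)$ cancel, which proves Eq.~\eqref{s:step}.

\stmt{Lemma 6} \emph{There is a constant $\lambda_0\ge3$ with the following property. Suppose that Eq.~\eqref{s:step} and its norm bounds hold for all $3\le q\le N^{1/10}$. Then, for every $j$ with $\lambda_0\le\lambda_j(W_N)\le N^{1/50}$,}
\begin{equation}
 \big|\phi(\lambda_j(W_{3N}))-\phi(\lambda_j(W_N))-\log3\big|\le\lambda_j(W_N)^{-5/2}.
 \label{s:flow}
\end{equation}

\pf Write $\lambda=\lambda_j(W_N)$ and choose $q$ with $\lambda^4\le q<3\lambda^4$. Then $q\le\lambda^5\le N^{1/10}$. Define $z>\lambda$ by $\lambda=z-\ell/z-d/z^3$, so that
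\[
 \lambda^{-1}=z^{-1}+\ell z^{-3}+O(\lambda^{-5}),\qquad
 \lambda^{-2}=z^{-2}+O(\lambda^{-4}),\qquad \lambda^{-3}=z^{-3}+O(\lambda^{-5}).
\]
Put $T_p=T_p(W_N)$ and $\delta=(\log\lambda)^5\lambda^{-4}$. Equations~\eqref{s:series} and \eqref{s:step} give
\[
 S_{W_{3N}}(z)=-z+T_1+\frac{T_2+\ell}{z}+\frac{T_3}{z^2}+\frac{T_4+\ell T_2+d}{z^3}+O(\delta)
 =S_{W_N}(\lambda)+O(\delta).
\]
For large $\lambda_0$, Lemma~4 applies and yields $\lambda_j(W_{3N})=z+O(\delta)$. Finally,
\[
 \tfrac12(z^2-\lambda^2)=\ell+\frac{\ell\log2}{z^2}+O(\lambda^{-4}),\qquad
 \log\frac z\lambda=\frac{\ell}{z^2}+O(\lambda^{-4}),
\]
so $\phi(z)-\phi(\lambda)=\ell+O(\lambda^{-4})$. The total error is $O(\lambda\delta)$, which is below $\lambda^{-5/2}$ for large $\lambda_0$. \eop

\textit{Starting the flow.}---Lemma~6 applies only to large eigenvalues. The next bound shows that there are enough of them.

\stmt{Lemma 7} \emph{There is a constant $C_1$ such that, for $3\le k\le N/C_1$, we have $\lambda_{2k/3}(W_N)\ge\frac12\sqrt{\log(N/k)}$ with probability at least $1-Ce^{-k}$.}

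\pf Put $t=\log(N/k)$ and apply Lemma~5 with $t^8\le n/k<3t^8$. Its errors are $O(1/t)$. By Eq.~\eqref{s:apriori} we may also assume $\|Q_{k/3}M\|\le C\log t$. Let $u$ be a unit vector in the range of $P_k-P_{k/3}$, and write $t_p=\langle u,T_p(W_N)u\rangle$. Lemma~5 and Eq.~\eqref{s:trace} show that $t_1$, $t_2-t$, and $t_3$ are $O(\log^3t)$, uniformly in $u$. The vector $v=u+t^{-1/2}QW_Nu$ satisfies
\[
 \frac{\langle v,W_Nv\rangle}{\|v\|^2}=\frac{t_1+2t^{-1/2}t_2+t^{-1}t_3}{1+t_2/t}\ge\frac{\sqrt t}{2}
\]
for large $t$. The map $u\mapsto v$ is linear and injective on a space of dimension $2k/3$, so the min--max principle applies. \eop

\textit{Proof of Theorem 1.}---For large $N$, let $\Omega_N$ be the event on which the hypothesis of Lemma~6 holds, the bound of Lemma~7 holds for all $\sqrt N\le k\le N/C_1$, and $\|W_N\|\le N^{1/50}$. The first two requirements involve only scales $k\ge\sqrt N$. The third is controlled by Eq.~\eqref{s:moments} and Gaussian concentration. Hence $\Omega_N^*=\bigcap_{N'\ge N}\Omega_{N'}$ satisfies
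\begin{equation}
 \Pr(\Omega_N^*)\ge1-C\exp(-cN^{1/25}).
 \label{s:prob}
\end{equation}
Given $j$, take the smallest $k\ge\max(2j,\sqrt N)$ in Lemma~7. Then $N/k\ge\frac16\sqrt{N/j}$. For a sufficiently large constant $C_0$, we obtain on $\Omega_N$
\begin{equation}
 \lambda_j(W_N)\ge c\sqrt{\log(N/j)}\ge\lambda_0,\qquad j\le N/C_0 .
 \label{s:lower}
\end{equation}
On $\Omega_N^*$, the error in Eq.~\eqref{s:flow} at scale $3^iN$ is thus at most $C(\log(N/j)+i)^{-5/4}$. These errors are summable over $i\ge0$. So $\xi_j$ exists, and on $\Omega_N^*$
\begin{equation}
 \big|\phi(\lambda_j(W_N))-\log N-\xi_j\big|\le C\big(\log(N/j)\big)^{-1/4},\qquad j\le N/C_0 .
 \label{s:rate}
\end{equation}
By Eq.~\eqref{s:prob}, almost surely $\Omega_N^*$ holds for all large $N$. \eop

\textit{Proof of Theorem 2.}---One further step takes us from the continuum to the lattice matrix. It spans only $O(\log\lambda)$ shells, so second order suffices. Put $t=\log(L/j)\to\infty$, and choose $N$, $k$, and $\delta$ with
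\[
 \epsilon=N/L\asymp t^{-60},\qquad k/N\asymp t^{-30},\qquad \delta=t^{-12}.
\]
Since $L\ge e^t$, both $k$ and $N/j$ tend to infinity. In this proof, estimates of random quantities are understood in probability. By Eqs.~\eqref{s:upper} and \eqref{s:lower}, with probability tending to one, $\lambda=\lambda_j(W_N)$ satisfies
\begin{equation}
 c\sqrt t\le\lambda\le t^2 .
 \label{s:range}
\end{equation}

\emph{Step 1: decomposition.} Let $\tilde f(y)$ be the multiple of $\E f(y+\delta G)$ for which $\E[G\tilde f(G)]=1$. Bounded variation gives $\int|f(y)-\E f(y+\delta G)|\,dy\le C\delta$. The multiple is therefore $1+O(\delta)$, and
\[
 |\tilde f|\le C,\qquad |\tilde f'|\le C/\delta,\qquad \|f-\tilde f\|_*\le C\delta^{1/4},\qquad
 |f(G)-\tilde f(G)|_2\le C\delta^{1/2}.
\]
Write $\E'$ for expectation conditional on $\mathcal F_N$, and put $g(y)=\tilde f(y)-y$. Then $A_L^f=W_N+Z+\mathcal E$, where
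\begin{align*}
 Z&=[\tilde f(h)-\E'\tilde f(h)]=[h-h^{(N)}]+[g(h)]-[\E'g(h)],\\
 \mathcal E&=[(f-\tilde f)(h)]+[\E'g(h)]+\big([h^{(N)}]-W_N\big).
\end{align*}
Lemmas~2 and 3 give
\begin{equation}
 \E\|Z\|\le C\log t,\qquad \E\|\mathcal E\|\le C(\delta^{1/4}+\epsilon^{1/4})\le Ct^{-3}.
 \label{s:ZE}
\end{equation}

\emph{Step 2: the conditional mean of $Z^2$.} Let $\Phi(\varrho)=\E[f(G)f(G')]$ for standard normals with correlation $\varrho$. This function is continuous, $\Phi(\varrho)=\varrho+O(\varrho^3)$, and $R_f=\Phi(\rho)$. Put $\hat\rho=\rho_\epsilon/(1-v_N)$.

Given $\mathcal F_N$, the entry $\tilde f(h_x)$ is the function $y\mapsto\tilde f(h_x^{(N)}+\sqrt{1-v_N}\,y)$ of a standard normal. In Gaussian $L^2$, this function differs from $f$ by at most
\[
 e_x=C\delta^{-1}(|h_x^{(N)}|+\epsilon)+C\delta^{1/2}.
\]
By (G5), the conditional covariance $\mathcal C(x,x')$ of $\tilde f(h_x)$ and $\tilde f(h_{x'})$ obeys
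\[
 |\mathcal C(x,x')|\le C\hat\rho(x-x'),\qquad
 |\mathcal C(x,x')-\Phi(\hat\rho(x-x'))|\le C\hat\rho(x-x')(e_x+e_{x'}).
\]
Let $\bar e$ be the largest average of $e_x$ over a row or column. Equation~\eqref{s:row} with $\psi(y)=|y|$ gives $\E\bar e\le C(\delta^{-1}\epsilon^{1/4}+\delta^{1/2})\le Ct^{-3}$. Now
\[
 (\E'Z^2)_{ii'}=\frac1{4L}\sum_{l=1}^L
 \big(\mathcal C(il,i'l)+\mathcal C(li,li')+\mathcal C(il,li')+\mathcal C(li,i'l)\big).
\]
The last two terms form a matrix whose absolute row and column sums are at most $CL^{-1}\sum_x\hat\rho(x)\le C/N$. The first two differ from $\Theta_{i-i'}=\frac12\Phi(\hat\rho(i-i',0))$ by at most $C\bar e\,\hat\rho(i-i',0)$, and these errors have row and column sums $O(\bar e\log t)$. Hence $\E'Z^2$ is within $o(1)$ in norm of the Toeplitz matrix $\Theta$.

For a unit vector $u$ in the range of $P=P_k$, Eqs.~\eqref{s:shift} and \eqref{s:low} give
\[
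 \langle u,\Theta u\rangle=\sum_{r\in\mathbb Z}\Theta_r\,\big\langle P_Lu,(P_Lu)(\cdot+r/L)\big\rangle
 =\sum_{r\in\mathbb Z}\Theta_r\Big(1+O\big(\sqrt{k(1+|r|)/L}\big)\Big).
\]
By Eq.~\eqref{s:rhoeps}, the error terms sum to $O(\sqrt{k/N})$.

To evaluate $\sum_r\Theta_r$, define $c_\rho$ by $\frac12\sum_{|r|\le y}\rho(r,0)=\log(2y)+c_\rho+o(1)$. The erfc form of Eq.~\eqref{s:rhoeps} gives
\[
 \frac12\sum_r\rho_\epsilon(r,0)
 =\frac2{\sqrt\pi}\int_0^\infty e^{-y^2}\,\frac12\sum_{1+r^2\le(y/\epsilon)^2}\rho(r,0)\,dy
 =\log\frac1\epsilon+c_\rho-\frac{\gamma_E}2+o(1),
\]
because $\frac2{\sqrt\pi}\int_0^\infty e^{-y^2}\log(2y)\,dy=-\gamma_E/2$. Replacing $\rho_\epsilon$ by $\hat\rho$ changes this by $O(\epsilon\log t)$. By dominated convergence, the row sum of $\Phi(\hat\rho)-\hat\rho$ tends to that of $R_f-\rho$. We conclude that
\begin{equation}
 P(\E'Z^2)P=\Lambda+o(1),\qquad \Lambda=\log(L/N)+\gamma_f=O(\log t).
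 \label{s:mean}
\end{equation}

\emph{Step 3: concentration.} Given $\mathcal F_N$, the matrix $Z$ is a function of $h-h^{(N)}$, whose covariance is at most $CL/N$. This function is Lipschitz into the Hilbert--Schmidt norm, with constant $C/(\delta\sqrt L)$. We have $\delta^{-1}\sqrt{k/N}\asymp t^{-3}$, $\E'Z=0$, and $\|QW_N\|=O(\log t)$. Equation~\eqref{s:net} therefore gives
\[
 PZP=O(t^{-3}),\qquad PW_NQZP+PZQW_NP=O(t^{-3}\log t).
\]
For unit $u$ in the range of $P$, (G4) and Eq.~\eqref{s:mean} bound $(\E'\|Zu\|^k)^{1/k}$ by $O(\sqrt{\log t})$, uniformly in $u$. The gradient of $\|Zu\|^2$ is at most $C\|Zu\|/(\delta\sqrt L)$. A third use of Eq.~\eqref{s:net} gives $PZ^2P=\Lambda+o(1)$. Since $PZQZP=PZ^2P-(PZP)^2$,
\begin{equation}
 T_1(W_N+Z)=T_1(W_N)+O(t^{-3}),\qquad T_2(W_N+Z)=T_2(W_N)+\Lambda+o(1).
 \label{s:last}
\end{equation}

\emph{Step 4: the eigenvalue.} With probability tending to one, $\|QW_N\|$ and $\|Q(W_N+Z)\|$ are at most $R=\log^2t$. By Eq.~\eqref{s:range}, both $t^{-3}$ and $R^3/\lambda^2$ are $o(1/\lambda)$. Equations~\eqref{s:series} and \eqref{s:last} then yield
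\[
 S_{W_N+Z}(\lambda+\Lambda/\lambda)=S_{W_N}(\lambda)+o(1/\lambda).
\]
Lemma~4 and Eq.~\eqref{s:ZE} give $\lambda_j(A_L^f)=\lambda+(\Lambda+o(1))/\lambda$. In particular this eigenvalue diverges, and
\begin{equation}
 \phi(\lambda_j(A_L^f))=\phi(\lambda_j(W_N))+\log(L/N)+\gamma_f+o(1).
 \label{s:final}
\end{equation}
Equation~\eqref{s:rate} completes the proof. \eop

\textit{Proof of Theorem 3(a).}---We use Theorem~2 of Ref.~\cite{pp}. It states that if $X$ is a centered, square-integrable field, obtained as a translation-covariant function of an i.i.d.\ field on $\mathbb Z^2$, then the empirical spectral measure of $(X+X^T)/\sqrt L$ converges almost surely to a nonrandom limit. The field $h$ has a spectral density, since $\rho$ is a mixture of summable covariances. It is therefore a linear filter of i.i.d.\ normals, and the theorem applies to $f(h)$.

Let $x(p)=\inf\{x:\mathcal P^f((x,\infty))\le p\}$. If $p$ is a continuity point of this function and $L=\lceil j/p\rceil$, then $\lambda_j(A_L^f)\to x(p)$ in probability as $j\to\infty$.

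Fix $0<\omega<1/2$. Theorem~2 holds along every sequence with $L/j\to\infty$. There is thus a $p_0>0$ such that, whenever $j/L\le p_0$, with probability at least $1-\omega$ we have $\lambda_j(A_L^f)\ge1/\omega$ and the left side of Eq.~\eqref{eq:main} is at most $\omega$ in absolute value. For continuity points $p\le p_0$ it follows that $x(p)\ge1/\omega$ and
\[
 \liminf_{j\to\infty}\Pr\big(|\xi_j+\log j-y(p)|\le2\omega\big)\ge1-\omega,\qquad
 y(p)=\phi(x(p))+\log p-\gamma_f .
\]
For large $j$, the events belonging to two such points $p,p'$ must intersect, so $|y(p)-y(p')|\le4\omega$. Hence $y(p)$ has a finite limit $\xi_*$ as $p\to0$ through continuity points, and $\xi_j+\log j\to\xi_*$ in probability. The latter statement shows that $\xi_*$ does not depend on $f$.

For large $x$, choose continuity points $p_\pm$ with $\log p_\pm$ within $\omega$ of $\xi_*+\gamma_f-\phi(x)\pm2\omega$. Since $\phi$ increases on $[1,\infty)$, we have $x(p_+)<x<x(p_-)$. Therefore $p_-\le\mathcal P^f((x,\infty))\le p_+$. As $\omega$ is arbitrary, Eq.~\eqref{eq:tail} follows. \eop

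\textit{Proof of Theorem 3(b).}---Take $N\asymp y^{50}$. By Eqs.~\eqref{s:prob}--\eqref{s:rate}, outside an event of probability $Ce^{-cy^2}$ we have $\lambda_1(W_N)\ge\lambda_0$ and $\xi_1=\phi(\lambda_1(W_N))+O(\log y)$. It thus suffices to show that
\[
 \log\Pr(\lambda_1(W_N)>z)=-(1+o(1))\,y/\sigma^2\quad\text{whenever }z=(1+o(1))\sqrt{2y}.
\]
The eigenvalue is the supremum of the centered Gaussian variables $\langle u,W_Nu\rangle$ over unit vectors $u$. The variance of each increases with $N$ to the integral in Eq.~\eqref{eq:sigma}, and the mean of the supremum is $O(\log y)$. The Borell--TIS inequality gives the upper bound $\exp(-(z-C\log y)^2/2\sigma^2)$. A fixed $u$ that nearly attains $\sigma^2$ gives the matching lower bound. \eop

\textit{Proof of Theorem 4.}---Let $V=\pm P_J$. If $J\le k$, then $Q_kV=0$. Adding $V$ to an operator $B$ then adds $V$ to $T_1(B)$, and changes neither $Q_kB$ nor any $T_p(B)$ with $p\ge2$. The proof of Lemma~6 therefore applies to $W_N+V$ and $W_{3N}+V$, provided that $J\le N/(3\lambda^4)^5$. Step~4 above applies in the same way.

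Choose $N_1\asymp J(\log L)^{11}$. By Eq.~\eqref{s:rate}, $\lambda_1(W_N)=(1+o(1))\sqrt{2\log N}$ uniformly for $N\ge N_1$. The same holds for $W_N+V$, since $\|V\|=1$. With probability tending to one, the condition on $J$ thus holds for all $N_1\le N\le L$. It also holds in the lattice step, where $k\asymp L(\log L)^{-90}$. The errors in Eq.~\eqref{s:flow} from $N_1$ onward sum to $O((\log L)^{-1/4})$. Applying Eqs.~\eqref{s:flow} and \eqref{s:final} with and without $V$, we obtain in probability
\begin{equation}
 \phi(\lambda_1(A_L^f+V))-\phi(\lambda_1(A_L^f))
 =\phi(\lambda_1(W_{N_1}+V))-\phi(\lambda_1(W_{N_1}))+o(1).
 \label{s:response}
\end{equation}

Let $w$ be a unit top eigenvector of $W_{N_1}$ or of $W_{N_1}+V$, with eigenvalue $\lambda$. Applying $Q_J$ to the eigenvalue equation and using Eq.~\eqref{s:apriori} gives
\[
 \|Q_Jw\|\le\frac{\|Q_JW_{N_1}\|}{\lambda}=O\Big(\frac{\log\log L}{\sqrt{\log L}}\Big).
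\]
Using each of these eigenvectors as a test vector for the other operator shows that $\lambda_1(W_{N_1}+V)=\lambda_1(W_{N_1})\pm1+o(1)$. The right side of Eq.~\eqref{s:response} is therefore $(\pm1+o(1))\sqrt{2\theta\log L}$. Between the two eigenvalues on the left side, $\phi'=(1+o(1))\sqrt{2\log L}$. Using $u_L$ as a test vector for $A_L^f+V$, we conclude that
\[
 \pm\|P_Ju_L\|^2\le\lambda_1(A_L^f\pm P_J)-\lambda_1(A_L^f)=\pm\sqrt\theta+o(1).
\]
The two signs together prove the theorem. \eop

\end{document}
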